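# Optimal polynomial-time accuracy for noisy split equilibrium problems arising in signal recovery with monotone sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a signal from finitely many measurements $b=\phi(Ax)+\text{noise}$, where a nondecreasing 1-Lipschitz function $\phi$ acts on each coordinate, is a split equilibrium problem that noise can make inconsistent. Suppose that some signal with $\|Ax\|\le R$ fits the data within $\delta$. For every such $\phi$ that meets a mild computability condition, and for all fixed $\delta,R>0$, we determine the exact worst-case residual attainable in polynomial time, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A linear program approaches the threshold when the signal has a polyhedral prior. A semidefinite program with Gaussian-type rounding approaches it when there is no prior. In both cases, any improvement is NP-hard. For fixed $R$ and small $\delta$, the threshold has order $\sqrt\delta$ for rectifying and saturating sensors, where the norm-free self-adaptive step size is therefore optimal in order. For sensors with power growth $\alpha$, it has order $\delta^{1/(2-2\alpha)}$ if $\alpha<1/2$ and order $\delta$ if $\alpha\ge1/2$, which beats the variational inequality relaxation for all $0<\alpha<1$.

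**Keywords:** Split equilibrium problem; Self-adaptive step size; Signal recovery; Hardness of approximation

## 1 Introduction

Let $C$ and $D$ be convex subsets of real Hilbert spaces $H_1$ and $H_2$, let $f$ and $g$ be bifunctions on them, and let $A:H_1\to H_2$ be bounded and linear. The split equilibrium problem (SEP) of He [1] asks for $x\in C$ with $Ax\in D$ such that

$$f(x,u)\ge0\quad\forall u\in C,\qquad g(Ax,z)\ge0\quad\forall z\in D. \tag{1}$$

If $T^g$ denotes the resolvent of $g$, the violation of the second condition is measured by

$$\omega(x)=\tfrac12\|(I-T^g)Ax\|^2 .$$

Early methods for (1), such as that of Kazmi and Rizvi [2], need the value of $\|A\|$. In 2022, Mekruksavanich, Kaewyong, Jitpattanakul and Sitthithakerngkiet [3] avoided this by adapting the step size of López et al. [4]. For $f=0$ and $x_n\in C$, their basic step is

$$x_{n+1}=P_C(x_n-\tau_nV_n),\qquad V_n=A^*(I-T^g)Ax_n,\qquad \tau_n=\frac{\rho\,\omega(x_n)}{\|V_n\|^2}, \tag{2}$$

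where $0<\rho<4$, and $\tau_n=0$ if $V_n=0$. They observe that $V_n$ need not be the gradient of $\omega$. Their theory assumes that (1) has a solution, while their application is signal recovery from noisy data, where this can fail. We ask how small an efficient method can make $\omega$ in that situation.

We study the question for signal recovery through a nonlinear sensor. Let $H_1=\mathbb R^n$, let $H_2=\mathbb R^m$ with the normalized norm $\|y\|^2=\frac1m\sum_iy_i^2$, and let $f=0$. A *sensor* is a nondecreasing 1-Lipschitz function $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$, applied to vectors coordinatewise. Given data $b$, the map $y\mapsto y-\phi(y)+b$ is the proximity operator of a separable convex function $\Phi$ [5, Chapter 24]. It is thus the resolvent of $g(y,z)=\Phi(z)-\Phi(y)$, and

$$\operatorname{res}(x):=\|\phi(Ax)-b\|=\sqrt{2\omega(x)} .$$

The identity sensor gives the recovery problem of [3]. Clipping, thresholding and soft saturation are other standard examples [6].

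**Problem $(\phi,\delta,R)$.** The input is a rational matrix $A$, a rational vector $b$, and a polyhedron $C$ given by rational inequalities. It is promised that

$$\operatorname{res}(p)\le\delta\quad\text{and}\quad\|Ap\|\le R\quad\text{for some }p\in C. \tag{3}$$

The task is to find $x\in C$ with small residual. The problem is *unconstrained* if $C=\mathbb R^n$.

Combettes and Woodstock [7] proposed to treat such inconsistent equations by solving the variational inequality

$$x\in C,\qquad\langle A^*(\phi(Ax)-b),\,u-x\rangle\ge0\quad\forall u\in C. \tag{4}$$

The same operator drives the GLMtron method of learning theory [8]. In that setting, Gollakota, Gopalan, Klivans and Stavropoulos [9] obtained squared error $O(\delta R)$, even for an unknown sensor, using predictors of a more general form. They left tight bounds open. On the negative side, constant-factor approximation is known to be hard for the rectifier and related sensors [10, 11]. These results do not identify the attainable accuracy.

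This paper has three aims:

1. To identify that accuracy exactly, for every effective sensor (Condition 3.1) and all fixed $\delta,R$. It is $\Gamma_\phi(\delta,R)$ with polyhedral priors and $\Lambda_\phi(\delta,R)$ without them, as defined in (5) and (6). We give algorithms and matching NP-hardness results.
2. To compute the order of these thresholds for standard sensors, and to characterize the sensors for which they are $O(\delta)$ uniformly in $R$.
3. To show that (2) is optimal in order for rectifying and saturating sensors, and that (4) is not optimal for power-law sensors.

The methods have several sources. Convexifying a separable problem by randomizing each coordinate is classical [12]. The pattern of matching a relaxation with a hardness result for a whole class of problems follows Raghavendra [13], whose theorem on constraint satisfaction is derived from the Unique Games Conjecture. Gaussian rounding was used for subspace approximation in [14]. Our reduction adapts the combination of Smooth Label Cover, linear consistency constraints and the central limit theorem developed in [15, 16]. We prove a scale-invariant form of its soundness, because our outputs have no norm bound.

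Section 2 defines the thresholds and collects lemmas. Section 3 contains the algorithms and the main theorems. Section 4 gives examples and applications, and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $|\cdot|_2$, $|\cdot|_\infty$ for unnormalized vector norms. Throughout, $Z$ is a standard normal variable independent of everything else.

**Definition 2.1** A *test model* consists of random variables $J,Y,B$ on a finite probability space with rational probabilities, where $Y$ is rational-valued and $B$ is a real function of $J$. We call $J$ the *type* and put

$$M=\mathbb E[Y\mid J],\qquad S=\sqrt{\operatorname{Var}(Y\mid J)} .$$

The model is *$(\delta,R)$-admissible* if $\|\phi(Y)-B\|_2\le\delta$ and $\|Y\|_2\le R$. Taking suprema over all such models, define

$$\Gamma_\phi(\delta,R)=\sup\ \|\phi(M)-B\|_2, \tag{5}$$

$$\Lambda_\phi(\delta,R)=\sup\ \inf_{t,\sigma\in\mathbb R}\|\phi(tM+\sigma SZ)-B\|_2 . \tag{6}$$

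We omit $\phi$ and the arguments when they are clear. A type on which $Y=B=0$ is called *null*.

**Lemma 2.2** *For $\delta,R>0$ and $c\ge1$:*

1. $\delta\le\Lambda(\delta,R)\le\Gamma(\delta,R)\le\delta+\sqrt{\delta R}$;
2. $\Lambda(c\delta,cR)\le c\Lambda(\delta,R)$ *and* $\Gamma(c\delta,cR)\le c\Gamma(\delta,R)$.

*Proof* The model $Y=0$, $B=\delta$ gives the first inequality, and $(t,\sigma)=(1,0)$ gives the second. Since $\phi$ is nondecreasing and 1-Lipschitz, and $B-\phi(M)$ is a function of $J$,

$$\|\phi(Y)-\phi(M)\|_2^2\le\mathbb E[(\phi(Y)-\phi(M))(Y-M)]=\mathbb E[(\phi(Y)-B)(Y-M)]\le\delta R .$$

This gives the third.

For part 2, give a $(c\delta,cR)$-admissible model a rational weight $w\le c^{-2}$, and put the remaining weight on a null type. The result is $(\delta,R)$-admissible, and the norms in (5) and (6) are multiplied by $\sqrt w$. Let $w\uparrow c^{-2}$. □

**Lemma 2.3** *Let $X$ be a finite sum of independent centered variables, each bounded in absolute value by $\varepsilon s$, where $s^2=\operatorname{Var}X$. Let $\ell(y)=\min\{(\phi(y)-b)^2,\Theta\}$ with $b\in\mathbb R$ and $\Theta>0$. Then*

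$$|\mathbb E\,\ell(a+X)-\mathbb E\,\ell(a+sZ)|\le2\Theta\varepsilon\qquad\forall a\in\mathbb R .$$

*Proof* The case $s=0$ is trivial. Otherwise, the Berry–Esseen theorem, which holds with constant less than 1 [17], bounds the distance between the distribution functions of $X=\sum X_j$ and $sZ$ by $s^{-3}\sum\mathbb E|X_j|^3\le\varepsilon$. Hence the two laws differ by at most $2\varepsilon$ on any interval. Now use $\ell=\int_0^\Theta\mathbf 1[\ell>r]\,dr$, noting that each set $\{\ell\le r\}$ is an interval or empty. □

A *Label Cover instance* is a regular graph $(V,E)$ with maps $\pi_{e,v}:[q]\to[q']$, one for each edge $e$ and endpoint $v$. A labeling $j:V\to[q]$ satisfies $e=vv'$ if $\pi_{e,v}(j(v))=\pi_{e,v'}(j(v'))$.

**Lemma 2.4** ([15]; see also [16]) *For every $s_0>0$ there is an integer $d$ with the following property. For every $s_1>0$ there are $q,q'$ such that it is NP-hard to distinguish*

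- *(yes) some labeling satisfies all edges, from*
- *(no) every labeling satisfies at most $s_0|E|$ edges,*

*on instances with these three properties:*

1. *Every fiber of every $\pi_{e,v}$ has at most $d$ elements.*
2. *For each $v$ and $j\ne j'$, we have $\pi_{e,v}(j)=\pi_{e,v}(j')$ for at most a fraction $s_1$ of the edges at $v$.*
3. *Every set of $a|V|$ vertices spans at least $a^2|E|/2$ edges.*

**Lemma 2.5** *For every $\varepsilon\in(0,1)$ there are an integer $q$ and a polynomial-time map from SAT formulas to rational subspaces $\mathcal X\subseteq(\mathbb R^q)^V$ such that:*

1. *If the formula is satisfiable, some $x\in\mathcal X$ has every block $x_v$ equal to a standard basis vector.*
2. *Otherwise, every $x\in\mathcal X$ satisfies $|x_v|_\infty\le\varepsilon|x_v|_2$ for at least $(1-\varepsilon)|V|$ blocks.*

We call a block *flat* if it satisfies the inequality in part 2.

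*Proof* Apply Lemma 2.4 with $s_0<(\varepsilon^2/4)^3$, and then choose $s_1$ so that $s_1(16d^2/\varepsilon^2)^2\le\varepsilon^2/4$. Let $\pi_{e,v}x_v\in\mathbb R^{q'}$ be the vector of sums of $x_v$ over the fibers of $\pi_{e,v}$. Define

$$\mathcal X=\{x:\ \pi_{e,v}x_v=\pi_{e,v'}x_{v'}\ \text{for every edge }e=vv'\}.$$

A labeling that satisfies all edges gives part 1.

For part 2, suppose that some $x\in\mathcal X$ has more than $\varepsilon|V|$ non-flat blocks. For such a block, put $r_v=|x_v|_2>0$ and

$$\mathcal L_v=\{j:|x_{vj}|\ge\varepsilon r_v/2\},\qquad\mathcal L_v'=\{j:|x_{vj}|\ge\varepsilon r_v/(4d)\}.$$

These sets have at most $4/\varepsilon^2$ and $16d^2/\varepsilon^2$ elements, respectively.

Suppose that $\pi_{e,v}$ is injective on $\mathcal L_v'$. The sum over the fiber containing a largest coordinate of $x_v$ then exceeds $3\varepsilon r_v/4$ in absolute value. The sum over any fiber that misses $\mathcal L_v$ is less than $3\varepsilon r_v/4$ in absolute value. Thus every entry of $\pi_{e,v}x_v$ of largest absolute value has its index in $\pi_{e,v}(\mathcal L_v)$.

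At least $\varepsilon^2|E|/2$ edges join two non-flat blocks. By the choice of $s_1$, injectivity fails at an endpoint for at most $\varepsilon^2|E|/4$ of them. On each remaining edge the two projected vectors coincide, so

$$\pi_{e,v}(\mathcal L_v)\cap\pi_{e,v'}(\mathcal L_{v'})\ne\emptyset .$$

Label each non-flat $v$ independently by a uniform element of $\mathcal L_v$, and label the other vertices arbitrarily. In expectation this satisfies at least $(\varepsilon^2/4)^3|E|>s_0|E|$ edges, which is impossible in the no case. □

## 3 Results

In this section $\delta,R>0$ and $\eta\in(0,1)$ are fixed rational numbers. Constants in $O(\cdot)$ may depend on $\delta$ and $R$. The algorithms need the following access to the sensor.

**Condition 3.1** The sensor $\phi$ is *effective*. This means that, given a rational $b$ and positive integers $\Theta,k$, one can compute a step function with rational breakpoints and values that is within $1/k$ of $\min\{(\phi-b)^2,\Theta\}$ on all of $\mathbb R$. The computation takes time polynomial in $\Theta$, $k$ and the bit length of $b$.

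Piecewise linear sensors with finitely many rational pieces are effective. So are $\tanh$ and the power laws of Section 4 with rational exponent. In each case one approximately inverts $\phi$ on a grid of levels.

Both algorithms use the quantities

$$L=\lceil(R+\delta)\sqrt m\,\rceil,\qquad\Theta=9L^2,\qquad h=1/k,\qquad\mathcal G=h\mathbb Z\cap[-L,L],$$

where $k=k_0m$ and $k_0$ is a sufficiently large integer depending only on $\delta,R,\eta$. Put $\ell_i=\min\{(\phi-b_i)^2,\Theta\}$, and let $\tilde\ell_i$ be its step approximation within $h$. Under (3) we have $|(Ap)_i|\le L$ and $|b_i|\le L$, so no truncation occurs on $\mathcal G$.

We consider probability measures $\mu_1,\dots,\mu_m$ on $\mathcal G$ subject to the linear constraints

$$\frac1m\sum_i\int y^2\,d\mu_i\le R^2+h,\qquad\frac1m\sum_i\int\tilde\ell_i\,d\mu_i\le(\delta+h)^2+h. \tag{7}$$

Let $\mu_i^*$ be the law of the unbiased random rounding of $(Ap)_i$ to its neighbors in $\mathcal G$. This rounding moves a point by at most $h$, so the measures $\mu_i^*$ satisfy (7).

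---

**Algorithm 1** Recovery with a polyhedral prior

- **Initialization:** Compute $\mathcal G$ and the functions $\tilde\ell_i$.
- **Relaxation step:** By linear programming, find rational $x\in C$ and $\mu_1,\dots,\mu_m$ satisfying (7) and $\int y\,d\mu_i=(Ax)_i$ for all $i$.
- **Output:** Return $x$.

---

**Theorem 3.1** *Let $\phi$ be effective. Under (3), Algorithm 1 runs in polynomial time and returns $x\in C$ with $\operatorname{res}(x)\le(1+\eta)\Gamma_\phi(\delta,R)$.*

*Proof* The program has polynomial size, and $(p,\mu^*)$ is feasible. Form a test model by taking $J$ uniform on $[m]$, $B=b_J$, and $Y$ with conditional law $\mu_J$. By (7), it is $((1+\eta)\delta,(1+\eta)R)$-admissible when $k_0$ is large. Since $M=(Ax)_J$, we have $\operatorname{res}(x)=\|\phi(M)-B\|_2$. Apply Lemma 2.2. □

Without a prior, the algorithm may also move in a random direction whose covariance comes from the relaxation. Let $P$ be the orthogonal projector onto the range of $A$, which is a rational matrix.

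---

**Algorithm 2** Unconstrained recovery

- **Initialization:** Compute $P$, $\mathcal G$ and the functions $\tilde\ell_i$.
- **Relaxation step:** Find rational $u\in\mathbb R^m$, $U\succeq uu^{\mathsf T}$ with $\operatorname{tr}U\le L^2$, and probability measures $\mu_i$ on $\mathcal G$ that violate each inequality in (7) and (8) by at most $h$, where
$$\Big|\int y\,d\mu_i-(Pu)_i\Big|\le h,\qquad\Big|\int y^2\,d\mu_i-(PUP)_{ii}\Big|\le h\qquad(i\le m). \tag{8}$$
Put $\bar y=Pu$ and $\Sigma=P(U-uu^{\mathsf T})P$. Find rational vectors $v_1,\dots,v_m$ in the range of $A$ such that $s_i^2:=\sum_jv_{ji}^2$ is within $h$ of $\Sigma_{ii}$ for all $i$.
- **Rounding step:** Draw $\zeta=\sum_j\xi_jv_j$, where the $\xi_j$ are independent and each is a sum of $k^2$ independent random signs divided by $k$. Minimize $\sum_i\tilde\ell_i(y_i)$ over $y\in\operatorname{span}\{\bar y,\zeta\}$.
- **Output:** Perform the rounding step $\lceil4/\eta\rceil$ times, keep the $y$ with the smallest sum, and return a solution of $Ax=y$.

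---

**Theorem 3.2** *Let $\phi$ be effective and $C=\mathbb R^n$. Under (3), Algorithm 2 runs in polynomial time. With probability at least $15/16$, it returns $x$ with $\operatorname{res}(x)\le(1+\eta)\Lambda_\phi(\delta,R)$.*

*Proof* We divide the proof into three steps.

*Step 1. The running time is polynomial.* The choice $u=Ap$, $U=uu^{\mathsf T}$, $\mu=\mu^*$ satisfies all constraints. After one coordinate of each $\mu_i$ is eliminated, the domain of $(u,U,\mu)$ is a convex body with explicit inscribed and circumscribed balls. The ellipsoid method [18] minimizes the largest violation of (7) and (8) over this body to accuracy $h$ in polynomial time.

A rational symmetric elimination writes $\Sigma$ as a sum of at most $m$ terms $d_jw_jw_j^{\mathsf T}$, with $d_j>0$ and $w_j$ in the range of $\Sigma$. Rational approximations of the numbers $\sqrt{d_j}$ then give the vectors $v_j$.

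In the rounding step, the objective is constant on each face of a planar arrangement of polynomially many rational lines. It can therefore be minimized exactly by testing one rational point in each face.

*Step 2. The pairs $(\bar y_i,s_i)$ come from a nearly admissible test model.* Let $Y_i$ have law $\mu_i$, with mean $a_i$ and standard deviation $c_i$. Since $|a_i|,|\bar y_i|\le L$, the relaxed constraints give

$$|a_i-\bar y_i|\le2h,\qquad|c_i^2-s_i^2|\le7Lh .$$

Choose a rational $\kappa_i\in[0,1]$ with

$$\min\{c_i,s_i\}-h\le\kappa_ic_i\le\min\{c_i,s_i\}.$$

Then $s_i^2-\kappa_i^2c_i^2$ is a rational number in $[0,9Lh]\subseteq[0,1]$. Let $N_i$ be an independent symmetric variable in $\{0,\pm1\}$ with this variance, and set

$$Y_i'=\bar y_i+\kappa_i(Y_i-a_i)+N_i .$$

This variable has mean exactly $\bar y_i$ and standard deviation exactly $s_i$. Moreover, $\|Y_i'-Y_i\|_2\le9\sqrt{Lh}$.

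The model with $J$ uniform, $Y=Y_J'$ and $B=b_J$ is therefore $(c\delta,cR)$-admissible with $c=1+O(\sqrt{Lh})$. By Lemma 2.2, there are real $t,\sigma$ such that

$$\frac1m\sum_i\mathbb E\,\ell_i(t\bar y_i+\sigma s_iZ)\le\Lambda^2+O(\sqrt{Lh}). \tag{9}$$

*Step 3. The rounding succeeds.* The coordinate $\zeta_i$ has variance $s_i^2$ and is a sum of independent centered terms bounded by $hs_i$. By Lemma 2.3, replacing $s_iZ$ by $\zeta_i$ in (9) costs at most $2\Theta h$, whatever the size of $t$ and $\sigma$.

Let $y$ be the result of one rounding step, and put

$$W=h+\frac1m\sum_i\tilde\ell_i(y_i)\ \ge\ \frac1m\sum_i\ell_i(y_i)\ \ge\ 0 .$$

The vector $t\bar y+\sigma\zeta$ is a competitor in the minimization. Hence

$$\mathbb EW\le\Lambda^2+O(\sqrt{Lh}+\Theta h)\le(1+\eta)\Lambda^2$$

when $k_0$ is large, because $\Lambda\ge\delta$. By Markov's inequality, the best repetition has $W\le(1+\eta)^2\Lambda^2$, except with probability at most $(1+\eta)^{-4/\eta}\le1/16$.

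In that event, Lemma 2.2 gives $\sum_i\ell_i(y_i)\le4m\Lambda^2<\Theta$. No term is then truncated, so $\operatorname{res}(x)^2\le W$. □

The next theorem shows that neither guarantee can be improved.

**Theorem 3.3** *Let $\phi$ be any sensor and let $0<\lambda<\Lambda_\phi(\delta,R)$. There is a polynomial-time map from SAT formulas to instances $(A,b,C)$, with $C=\mathbb R^n$ and $\|A\|\le1$, such that:*

1. *If the formula is satisfiable, some $p\in C$ has $\|p\|\le R$ and $\operatorname{res}(p)\le\delta$.*
2. *Otherwise, $\operatorname{res}(x)>\lambda$ for every $x\in C$.*

*The same holds for $0<\lambda<\Gamma_\phi(\delta,R)$ with $C$ a rational polyhedron.*

*Proof* Steps 1–3 treat $\Lambda$, and Step 4 treats $\Gamma$.

*Step 1. We prepare a test model.* Choose an admissible model whose infimum in (6) exceeds $\lambda$. Give it a rational weight $w<1$ close to 1. Add three types with $B=0$, each of a rational weight $w'>0$ much smaller than $1-w$. On these types $Y$ is, respectively, $1$, $-1$, and a uniform random sign. Put the remaining weight on a null type, and move the nonzero values of $B$ to nearby rationals.

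For suitable choices and some $\lambda_1>\lambda$, the new model satisfies

$$\|\phi(Y)-B\|_2<\delta,\qquad\|Y\|_2<R,\qquad\inf_{t,\sigma}\|\phi(tM+\sigma SZ)-B\|_2>\lambda_1. \tag{10}$$

We claim that, for some finite $\Theta'$,

$$Q(t,\sigma):=\mathbb E\min\{(\phi(tM+\sigma SZ)-B)^2,\Theta'\}\ge\lambda_1^2\qquad\forall t,\sigma. \tag{11}$$

This is immediate if $\phi$ is bounded. Otherwise, there is $T>0$ such that $\phi^2\ge4\lambda_1^2/w'$ on $[T,\infty)$ or on $(-\infty,-T]$. Take $\Theta'\ge4\lambda_1^2/w'$.

- If $|t|\ge T$, one of the first two added types gives (11).
- If $|\sigma|\ge2T$, the third gives (11), since $\mathbb P(Z\ge1/2)>1/4$.
- On the compact rectangle $|t|\le T$, $|\sigma|\le2T$, Dini's theorem and (10) give (11) for large $\Theta'$.

All probabilities are rational. After duplicating types and outcomes, we may therefore represent the model by an array $(Y_{il})_{i\le K,\,l\le N}$ with uniform weights, whose rows are the types. Write $M_i,S_i,B_i$ for the values on type $i$.

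*Step 2. We construct the instance.* Take $\mathcal X$ from Lemma 2.5, with $\varepsilon$ to be chosen below. For each $v\in V$, $i\in[K]$ and $\mathbf l=(l_1,\dots,l_q)\in[N]^q$, create a measurement with datum $B_i$ and linear form

$$y_{v,i,\mathbf l}(t,x)=tM_i+\sum_{j=1}^qx_{vj}\,(Y_{il_j}-M_i),\qquad(t,x)\in\mathbb R\times\mathcal X. \tag{12}$$

There are $m=|V|KN^q$ measurements, where $K,N,q$ are constants. For uniform $\mathbf l$, the summands indexed by $j$ are independent and centered. Hence

$$\|y(t,x)\|^2=t^2\|M\|_2^2+\|S\|_2^2\,\frac1{|V|}\sum_v|x_v|_2^2 .$$

The added types make $\|M\|_2$ and $\|S\|_2$ positive, so (12) is injective.

By rational Gram–Schmidt orthogonalization and rational rescaling, choose a basis of $\mathbb R\times\mathcal X$ whose images are orthogonal and have norms between $\|Y\|_2/R$ and 1. Let $A$ be the matrix of (12) in this basis. Then $\|A\|\le1$, and $\|Ap\|=\|Y\|_2$ implies $\|p\|\le R$.

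*Step 3. We verify the two cases.* If the formula is satisfiable, take $t=1$ and $x\in\mathcal X$ with $x_v=e_{j(v)}$ for every $v$. Then $y_{v,i,\mathbf l}=Y_{il_{j(v)}}$. The pairs of measurement and datum therefore have the law of $(Y,B)$, and part 1 follows from (10).

Suppose that the formula is unsatisfiable, and take any $(t,x)\in\mathbb R\times\mathcal X$. Put

$$c=\max\{|Y_{il}-M_i|/S_i:\ S_i>0,\ l\le N\}.$$

For a flat block $v$, the sum in (12) has standard deviation $|x_v|_2S_i$. Each of its terms is at most $c\varepsilon$ times this number in absolute value. By Lemma 2.3 and (11), the mean squared residual over the measurements of $v$ is at least

$$Q(t,|x_v|_2)-2\Theta'c\varepsilon\ \ge\ \lambda_1^2-2\Theta'c\varepsilon .$$

The total squared residual is thus at least $(1-\varepsilon)(\lambda_1^2-2\Theta'c\varepsilon)$. The constants $c$ and $\Theta'$ depend only on the model, so this exceeds $\lambda^2$ for small $\varepsilon$.

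*Step 4. We treat polyhedral priors.* Start with a model for which $\|\phi(M)-B\|_2>\lambda$, and modify it as at the start of Step 1. The first two inequalities in (10) hold, together with $\|\phi(M)-B\|_2>\lambda_1>\lambda$. Use (12) again. Let $C$ consist of those $(t,x)\in\mathbb R\times\mathcal X$ for which $t=1$ and every $x_v$ is a probability vector, written in the basis of Step 2. Part 1 is unchanged.

A flat probability vector satisfies $|x_v|_2^2\le|x_v|_\infty\le\varepsilon|x_v|_2$, so $|x_v|_2\le\varepsilon$. Its measurements differ from the values $M_i$ by at most $\varepsilon R$ in root mean square. In the unsatisfiable case, every point of $C$ therefore has residual at least $\sqrt{1-\varepsilon}\,(\lambda_1-\varepsilon R)$. This exceeds $\lambda$ for small $\varepsilon$. □

**Corollary 3.4** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\phi$ be effective and let $\delta,R>0$ be rational. Consider the residual bounds that a bounded-error randomized polynomial-time algorithm can guarantee for Problem $(\phi,\delta,R)$. Their infimum is exactly $\Gamma_\phi(\delta,R)$. For the unconstrained problem it is exactly $\Lambda_\phi(\delta,R)$.*

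*Proof* Theorems 3.1 and 3.2 give the upper bounds. Suppose that an algorithm guarantees a residual $\lambda_0$ below the threshold. Choose $\lambda$ strictly between the two, and run the algorithm, with a time limit, on the instances of Theorem 3.3. Condition 3.1 lets us distinguish an output with residual at most $\lambda_0$ from one with residual above $\lambda$. This decides SAT. □

## 4 Examples and applications

We now evaluate the thresholds. The upper bounds come from the growth condition

$$K\big(\phi(z+\theta u)-\phi(z)\big)^2\ge\theta^{2a}\big(\phi(z+u)-\phi(z)\big)^2\qquad\forall z,u\in\mathbb R,\ \theta\ge1. \tag{13}$$

**Lemma 4.1** *Suppose that (13) holds with $K\ge1$ and $0<a\le1/2$. Put $\gamma=1/(2-2a)$. Then*

$$\Gamma^2\le(4K\delta^2)^\gamma(\Gamma^2+4R^2)^{1-\gamma}.$$

*Proof* Take an admissible model and condition on a type. Put $e=\phi(M)-B$ and $d^2=\mathbb E[(\phi(Y)-B)^2\mid J]$. We claim that

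$$e^2\le(4Kd^2)^\gamma(e^2+4S^2)^{1-\gamma}. \tag{14}$$

By symmetry, assume $e>0$. If $\phi-B>e/2$ everywhere, then $e^2\le4d^2$ and (14) follows.

Otherwise choose $z<M$ with $\phi(z)=B+e/2$. Then $u=M-z\ge e/2$. With $W=(Y-z)_+/u$, we have

$$(\phi(Y)-B)^2\ge\frac{e^2W^{2a}}{4K}.$$

This follows from monotonicity when $W\le1$ and from (13) when $W>1$. Conditionally on the type, we also have $\mathbb EW\ge1$ and $\mathbb EW^2\le1+4S^2/e^2$. Hölder's inequality $\mathbb EW\le(\mathbb EW^{2a})^\gamma(\mathbb EW^2)^{1-\gamma}$ now gives (14). Averaging over types and applying Hölder's inequality again proves the lemma. □

### 4.1 Application to standard sensors

**Theorem 4.2**

1. *For the rectifier $\phi(y)=\max\{y,0\}$ and all $\delta,R>0$,*
$$\sqrt{(1-1/\pi)\,\delta R}\le\Lambda\le\Gamma,\qquad\sqrt{\delta R}\le\Gamma\le\sqrt{\delta R}+\delta .$$
2. *If $\phi$ is bounded and not identically zero, then $\Lambda\asymp\Gamma\asymp\sqrt\delta$ as $\delta\to0$ with $R$ fixed.*
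3. *For $\phi_\alpha(y)=\operatorname{sign}(y)\big((1+|y|)^\alpha-1\big)$, as $\delta\to0$ with $R$ fixed,*
$$\Lambda\asymp\Gamma\asymp\begin{cases}\delta^{1/(2-2\alpha)},&0<\alpha<1/2,\\ \delta,&1/2\le\alpha\le1.\end{cases}$$

*Proof* For rational $z$, $\theta>0$ and $w\in(0,1]$, take one type of weight $w$ with $B=\phi(z)$ and

$$Y=\begin{cases}z&\text{with probability }\theta/(1+\theta),\\-\theta z&\text{with probability }1/(1+\theta).\end{cases}$$

Put the remaining weight on a null type. Then $M=0$, and

$$\|Y\|_2^2=w\theta z^2,\qquad\|\phi(Y)-B\|_2^2\le\frac w\theta\big(\phi(z)-\phi(-\theta z)\big)^2. \tag{15}$$

For part 1, take $w=1$ and $0<z\le\min\{R/\sqrt\theta,\delta\sqrt\theta\}$, so that the model is admissible. We have $\|\phi(M)-B\|_2=z$ and

$$\min_{s\ge0}\mathbb E(sZ_+-z)^2=(1-1/\pi)z^2 .$$

Let $\theta\to R/\delta$ and $z\to\sqrt{\delta R}$. The upper bounds are those of Lemma 2.2.

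For the lower bounds in parts 2 and 3, put $\alpha=0$ in the bounded case. The case $\alpha\ge1/2$ follows from $\Lambda\ge\delta$, so assume $\alpha<1/2$. Fix a rational $z$ with $\phi(z)\ne0$. There is $c_1$ with $|\phi(z)-\phi(-\theta z)|\le c_1\theta^\alpha$ for $\theta\ge1$. Take

$$\theta=\big\lceil(c_1/\delta)^{1/(1-\alpha)}\big\rceil,\qquad w=c_2/\theta,$$

with a fixed rational $0<c_2\le\min\{1,R^2/z^2\}$. By (15), the model is admissible. With probability at least $1/2$, the variable $\sigma SZ$ is zero or has sign opposite to $z$. Hence

$$\Lambda^2\ge w\phi(z)^2/2\asymp\delta^{1/(1-\alpha)} .$$

The upper bound in part 2 is again Lemma 2.2. For part 3, let $\mathcal I$ be an interval of length $\ell$, and put $r=\max_{\mathcal I}|y|$. The derivative $\phi_\alpha'$ decreases in $|y|$, and $\phi_\alpha(r)\le r(1+r)^{\alpha-1}$. Therefore

$$\alpha\ell(1+r)^{\alpha-1}\le\int_{\mathcal I}\phi_\alpha'\le2\ell(1+r)^{\alpha-1}.$$

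Since $\ell\le2r$, extending $\mathcal I$ to length $\theta\ell$ multiplies $1+r$ by at most $2\theta$. It thus multiplies the integral by at least $\alpha\theta^\alpha/4$. So (13) holds with $a=\min\{\alpha,1/2\}$ and $K=16/\alpha^2$, and Lemma 4.1 applies. □

The transition at $\alpha=1/2$ reflects a general rule. Let $K_\phi\in[1,\infty]$ be the least constant in (13) for $a=1/2$.

**Theorem 4.3** *Every sensor satisfies*

$$\frac{K_\phi}2\le\sup_{\delta,R>0}\frac{\Lambda_\phi(\delta,R)^2}{\delta^2}\le\sup_{\delta,R>0}\frac{\Gamma_\phi(\delta,R)^2}{\delta^2}\le4K_\phi .$$

*In particular, the thresholds are $O(\delta)$ uniformly in $\delta$ and $R$ if and only if $K_\phi<\infty$.*

*Proof* The upper bound is Lemma 4.1 with $a=1/2$. The lower bound is trivial if $K_\phi=1$, so let $1\le K<K_\phi$. By continuity, there are rational $z,u$ and $\theta\ge1$ such that

$$\theta e^2>K\big(\phi(z+\theta u)-\phi(z)\big)^2,\qquad e:=\phi(z+u)-\phi(z).$$

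Use two types:

- The first has rational weight $w\in(0,1)$ and $B=\phi(z)$. On it, $Y=z+\theta u$ with probability $1/\theta$, and $Y=z$ otherwise.
- The second has weight $1-w$, with $Y=z+u$ and $B=\phi(z+u)$.

Both types have $M=z+u$. The model is admissible for $\delta^2=we^2/K$ and large $R$.

Put $y=\phi(tM)$. On the first type, with probability at least $1/2$, adding $\sigma SZ$ does not bring the sensor output closer to $B$. Hence

$$\|\phi(tM+\sigma SZ)-B\|_2^2\ge\frac w2\big(y-\phi(z)\big)^2+(1-w)\big(y-\phi(z+u)\big)^2\ge\frac{e^2}{2/w+1/(1-w)} .$$

Divide by $\delta^2$, let $w\to0$, and then let $K\uparrow K_\phi$. □

### 4.2 Application to the self-adaptive step size

The following bound uses the usual Fejér argument, as in [4, 8]. We record it for comparison with the thresholds.

**Proposition 4.4** *Let $p\in C$ satisfy $\operatorname{res}(p)\le\delta$ and $\|A\|\,\|p\|\le R$. Run (2) from $x_1=P_C0$, and put $\beta=\rho/4$. Then*

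$$\min_{n\le N}\operatorname{res}(x_n)\le\sqrt{\frac{\delta R}{1-\beta}}+\frac\delta{1-\sqrt\beta}+\frac R{2\sqrt{\beta(1-\beta)N}} .$$

*Proof* Suppose that $e_n=\operatorname{res}(x_n)$ exceeds the right side for all $n\le N$. Then

$$(e_n-\delta)^2-\beta e_n^2\ge(1-\beta)\Big(e_n-\frac\delta{1-\sqrt\beta}\Big)^2>\delta R+\frac{R^2}{4\beta N}.$$

We have $\|x_1-p\|\le\|p\|$. Whenever $\|x_n-p\|\le\|p\|$,

$$\langle V_n,x_n-p\rangle\ge\|\phi(Ax_n)-\phi(Ap)\|^2-\delta R\ge(e_n-\delta)^2-\delta R>0 .$$

Thus $V_n\ne0$ and $\tau_n=2\beta e_n^2/\|V_n\|^2\ge2\beta/\|A\|^2$. It follows that

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\tau_n\big[(e_n-\delta)^2-\beta e_n^2-\delta R\big]<\|x_n-p\|^2-\frac{R^2}{N\|A\|^2}.$$

By induction this holds for all $n\le N$. Summing gives $\|x_{N+1}-p\|^2<0$, a contradiction. □

**Remark 4.5** In the satisfiable case, the instances of Theorem 3.3 meet the hypothesis of Proposition 4.4. For small $\rho$ and large $N$, the bound approaches $\sqrt{\delta R}+\delta$. Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, fix $R$, and let $\delta\to0$. The best iterate of (2) is then optimal in order for every nonzero bounded effective sensor. For the rectifier, it is asymptotically optimal with polyhedral priors, and within the factor $(1-1/\pi)^{-1/2}<1.22$ of optimal without them.

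**Example 4.6** For $\phi=\phi_\alpha$ with $0<\alpha<1$, the relaxation (4) is not optimal in order. Take $C=\mathbb R$, an integer $\theta\ge2$, and a rational $w$ between $\phi(\theta)/(4\theta)$ and $\phi(\theta)/(2\theta)$. Let $A$ be a single column, with measurements as follows.

| Fraction of measurements | Entry of $A$ | Datum |
|---|---|---|
| $w$ | $1$ | $\phi(1)$ |
| $1/(2\theta^2)$ | $-\theta$ | $2\theta w\,\phi(1)$ |
| the rest | $0$ | $0$ |

Then $\|A\|\le1$, and $p=1$ has residual at most $\delta:=\sqrt2\,\phi(\theta)/\theta$, which tends to $0$ as $\theta\to\infty$. Since $A^*b=0$ and $\phi$ is strictly increasing, $x=0$ is the unique solution of (4). The iteration (2) started there never moves. Yet

$$\operatorname{res}(0)^2\ge w\,\phi(1)^2\ge\frac{\phi(1)^2}{4\sqrt2}\,\delta .$$

Both methods therefore leave a residual of order at least $\sqrt\delta$. By Theorem 4.2, the thresholds have the smaller order $\delta^{\min\{1,\,1/(2-2\alpha)\}}$.

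### 4.3 Application to learning a single neuron

Apply the construction of Theorem 3.3 to the rectifier model in Theorem 4.2, with $\delta R\le1$. Sample a row of $A$ and its datum uniformly. The features have second moment at most 1 in every unit direction, and the labels lie in $[0,1]$.

Let $\mathrm{opt}$ be the least mean squared error among weight vectors of norm at most $R$. In the satisfiable case, $\mathrm{opt}\le\delta^2$. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner that outputs a rectifier weight vector can guarantee error $cR\sqrt{\mathrm{opt}}+\varepsilon$ for all $\varepsilon>0$ when $c<1-1/\pi$. This matches the order of the upper bound in [9]. It does not cover learners that may output an arbitrary predictor, so that part of the question in [9] is not settled here.

## 5 Conclusions

For noisy signal recovery through any effective monotone 1-Lipschitz sensor, we found the exact residual that polynomial-time algorithms can guarantee at fixed noise level and signal size, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. It is given by (5) with polyhedral priors and by (6) without them. The residual can be kept uniformly proportional to the noise exactly when the increments of the sensor grow at least like a square root, in the sense of (13). The self-adaptive step size is optimal in order for rectifying and saturating sensors, while Algorithms 1 and 2 improve on its order for sublinear power laws.

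These are worst-case statements about the residual. They do not address random measurement matrices or the distance to the true signal. For the unconstrained rectifier, the limiting value of $\Lambda^2/(\delta R)$ as $\delta/R\to0$ is only located between $1-1/\pi$ and $1$.

## References

1. He, Z.: The split equilibrium problem and its convergence algorithms. *J. Inequal. Appl.* **2012**, 162 (2012)
2. Kazmi, K., Rizvi, S.: Iterative approximation of a common solution of a split equilibrium problem, a variational inequality problem and a fixed point problem. *J. Egypt. Math. Soc.* **21**, 44–51 (2013)
3. Mekruksavanich, S., Kaewyong, N., Jitpattanakul, A., Sitthithakerngkiet, K.: Adapting step size algorithms for solving split equilibrium problems with applications to signal recovery. *J. Inequal. Appl.* (2022)
4. López, G., Martín-Márquez, V., Wang, F., Xu, H.K.: Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **28**, 085004 (2012)
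5. Bauschke, H.H., Combettes, P.L.: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edn. Springer (2017)
6. Combettes, P.L., Woodstock, Z.C.: Reconstruction of functions from prescribed proximal points. *J. Approx. Theory* **268** (2021). arXiv:2101.04074
7. Combettes, P.L., Woodstock, Z.C.: A variational inequality model for the construction of signals from inconsistent nonlinear equations. *SIAM J. Imaging Sci.* **15** (2022). arXiv:2105.07380
8. Kakade, S.M., Kalai, A.T., Kanade, V., Shamir, O.: Efficient learning of generalized linear and single index models with isotonic regression. In: *NIPS* (2011)
9. Gollakota, A., Gopalan, P., Klivans, A.R., Stavropoulos, K.: Agnostically learning single-index models using omnipredictors. In: *NeurIPS* (2023). arXiv:2306.10615
10. Goel, S., Klivans, A., Manurangsi, P., Reichman, D.: Tight hardness results for training depth-2 ReLU networks. In: *ITCS* (2021)
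11. Diakonikolas, I., Kane, D., Manurangsi, P., Ren, L.: Hardness of learning a single neuron with adversarial label noise. In: *AISTATS* (2022)
12. Aubin, J.P., Ekeland, I.: Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.* **1**, 225–245 (1976)
13. Raghavendra, P.: Optimal algorithms and inapproximability results for every CSP? In: *STOC* (2008)
14. Deshpande, A., Tulsiani, M., Vishnoi, N.K.: Algorithms and hardness for subspace approximation. In: *SODA* (2011)
15. Guruswami, V., Raghavendra, P., Saket, R., Wu, Y.: Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms* **12**(1) (2016)
16. Briët, J., Regev, O., Saket, R.: Tight hardness of the non-commutative Grothendieck problem. *Theory Comput.* **13**(15) (2017)
17. Shevtsova, I.G.: An improvement of convergence rate estimates in the Lyapunov theorem. *Dokl. Math.* **82**, 862–864 (2010)
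18. Grötschel, M., Lovász, L., Schrijver, A.: *Geometric Algorithms and Combinatorial Optimization*. Springer (1988)
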